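# A short proof of the second order characterization of pseudoconvex functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pseudoconvex functions, introduced by Mangasarian [8], keep two features of convex functions that matter in optimization: their lower level sets are convex, and their stationary points are global minimum points. It is therefore useful to recognize them from their second derivatives.

The relevant condition is positive semidefiniteness of the Hessian on the hyperplane orthogonal to the gradient. Its connection with generalized convexity was established by Katzner [5], Crouzeix [1], Crouzeix and Ferland [2] and Otani [9]. Komlósi expressed it through *quasi-Hessian* matrices. His main theorem [7, Theorem 7.2] says that a twice continuously differentiable function on an open convex set is pseudoconvex exactly when its stationary points are local minimum points and its quasi-Hessians are positive semidefinite at all other points. It also gives a sufficient condition for strict pseudoconvexity.

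The difficulty lies in the sufficiency of the *semidefinite* condition. In [7] a level surface is written as a graph and shown to be convex. This information is transferred from the surface to the points below it, and a local-to-global principle finishes the proof. The most direct proof known to me treats nonvanishing gradients and works in a plane; see Hosoya [4, Theorem 1]. It constructs a level curve by the implicit function theorem, proves that the curve is convex, and compares it with a tangent segment.

This note proves the whole of [7, Theorem 7.2] without leaving the segment. The construction of a convex level curve and the comparison are both replaced by one application of the quotient rule, formula (3.1). Implicit functions occur only in Section 2, because the quasi-Hessian is defined through them. No result of the papers cited is used. In particular, the first order characterization and the matrix criteria of [7] are neither needed nor reproved.

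Throughout, $C\subset\mathbb R^n$ is open and convex, and $f:C\to\mathbb R$ is twice continuously differentiable.

**Definition 1.1.** The function $f$ is *pseudoconvex* on $C$ if

$$
x,y\in C,\quad f(x)<f(y)\quad\Longrightarrow\quad \nabla f(y)^\top(x-y)<0. \tag{PCX}
$$

It is *strictly pseudoconvex* on $C$ if

$$
x,y\in C,\quad x\ne y,\quad f(x)\le f(y)\quad\Longrightarrow\quad \nabla f(y)^\top(x-y)<0. \tag{SPCX}
$$

## 2. The quasi-Hessian as a restriction of the Hessian

This section only translates the hypothesis of the theorem. Let $a\in C$ and $\nabla f(a)\ne0$. Let the vector $d$ and the columns of the $n\times(n-1)$ matrix $B$ form an orthonormal basis of $\mathbb R^n$. The basis $\{d,B\}$ is *admissible* at $a$ if $\nabla f(a)^\top d\neq0$. Such bases exist, since we may take $d=\nabla f(a)/\|\nabla f(a)\|$.

**Definition 2.1** ([7]). Let $\{d,B\}$ be admissible at $a=v_0d+Bu_0$. Let $h$ be the twice continuously differentiable implicit function determined near $u_0$ by

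$$
f\big(h(u)d+Bu\big)=f(a),\qquad h(u_0)=v_0. \tag{2.1}
$$

The *quasi-Hessian* of $f$ at $a$ in this basis is

$$
Q_Bf(a,d)=-\big(\nabla f(a)^\top d\big)\,\nabla^2h(u_0).
$$

For $n=1$ this matrix is empty, and conditions on it are void.

**Lemma 2.2.** *For any admissible basis, $Q_Bf(a,d)$ is positive semidefinite (positive definite) if and only if $\nabla^2f(a)$ is positive semidefinite (positive definite) on the hyperplane $\{p:\nabla f(a)^\top p=0\}$.*

**Proof.** Put $P=B+d\,\nabla h(u_0)^\top$. Differentiating (2.1) once and twice at $u_0$ gives

$$
\nabla f(a)^\top P=0,\qquad P^\top\nabla^2f(a)P=Q_Bf(a,d).
$$

Since $B^\top P=I$, the matrix $P$ has rank $n-1$. By the first equation it therefore maps $\mathbb R^{n-1}$ bijectively onto the hyperplane. The second equation now gives the assertion. ■

**Remark 2.3.** This equivalence is not new; it is contained in [7, Theorems 5.1 and 6.1].

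## 3. The slope along a segment

We consider the condition

$$
a\in C,\quad \nabla f(a)\neq0,\quad \nabla f(a)^\top p=0\quad\Longrightarrow\quad p^\top\nabla^2f(a)\,p\ge0. \tag{T}
$$

Under (T), the slope of $f$ along a line can pass from zero to negative values only at a stationary point.

**Lemma 3.1.** *Assume* (T). *Let $t_0<t_1$, let $z(t)=y+tw$ lie in $C$ for $t_0\le t\le t_1$, and put $\varphi(t)=\nabla f(z(t))^\top w$. If $\varphi(t_0)=0$ and $\varphi<0$ on $(t_0,t_1]$, then $\nabla f(z(t_0))=0$.*

**Proof.** Fix the vector $g=\nabla f(z(t_0))$, and put

$$
\gamma(t)=\nabla f(z(t))^\top g,\qquad A(t)=\nabla^2f(z(t)).
$$

Then $\gamma'=g^\top Aw$ and $\varphi'=w^\top Aw$. For $t\in(t_0,t_1]$ the gradient $\nabla f(z(t))$ is nonzero, because $\varphi(t)\ne0$, and it is orthogonal to $p=g-(\gamma/\varphi)w$. By the quotient rule, the symmetry of $A$ and (T),

$$
\Big(\frac{\gamma^2}{\varphi}\Big)'
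=2\,\frac{\gamma}{\varphi}\,g^\top Aw-\frac{\gamma^2}{\varphi^2}\,w^\top Aw
=g^\top Ag-p^\top Ap\;\le\; g^\top Ag. \tag{3.1}
$$

The last expression is continuous on $[t_0,t_1]$, so it is at most some constant $M\geq 0$. By the mean value theorem,

$$
\frac{\gamma(t)^2}{\varphi(t)}\ \ge\ \frac{\gamma(t_1)^2}{\varphi(t_1)}-M(t_1-t_0),\qquad t_0<t<t_1 .
$$

As $t\downarrow t_0$, the denominator on the left tends to $0$ through negative values, while the numerator tends to $\|g\|^4$. The quotient can stay bounded below only if $g=0$. ■

**Remark 3.2.** It is standard to argue in the plane spanned by the segment and one transversal vector. Up to a scalar factor, $p$ is the tangent vector to a level curve that appears in [4]. There it is followed along the level curve, whereas here it is evaluated along the segment. The completion of the square in (3.1) is the one familiar from Picone's identity in Sturm–Liouville theory.

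The contribution of this note is the observation that, along the segment, $p^\top Ap$ is a bounded term minus an exact derivative. I know of no earlier proof based on this observation. My comparison of proofs rests on the texts of [4] and [7]; the other papers are cited for their results.

## 4. The characterization of pseudoconvexity

**Theorem 4.1** ([7, Theorem 7.2]). *Let $f$ be twice continuously differentiable on the open convex set $C\subset\mathbb R^n$. Then $f$ is pseudoconvex (strictly pseudoconvex) on $C$ provided that*

(i) *every stationary point of $f$ in $C$ is a local minimum point (a strict local minimum point), and*

(ii) *at every $a\in C$ with $\nabla f(a)\ne0$, the quasi-Hessian $Q_Bf(a,d)$ is positive semidefinite (positive definite) for some admissible basis $\{d,B\}$.*

*Conversely, a pseudoconvex $f$ satisfies the nonstrict versions of* (i) *and* (ii)*, the latter for every admissible basis.*

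**Proof.** *Sufficiency.* By (ii) and Lemma 2.2, condition (T) holds. Take distinct $x,y\in C$ with $\nabla f(y)^\top(x-y)\ge0$. We must show that $f(x)\ge f(y)$, and that $f(x)>f(y)$ in the strict case. Put

$$
w=x-y,\qquad \beta(t)=f(y+tw),\qquad \varphi=\beta',
$$

so that $\varphi(0)\ge0$.

Suppose that $\varphi(t_1)<0$ for some $t_1\in(0,1]$, and let $t_0$ be the last zero of $\varphi$ in $[0,t_1]$. Then $\varphi<0$ on $(t_0,t_1]$, so $y+t_0w$ is stationary by Lemma 3.1. It is not a local minimum point, since $\beta$ decreases strictly on $[t_0,t_1]$. This contradicts (i). Hence $\beta$ is nondecreasing on $[0,1]$, and $f(x)\ge f(y)$.

Now assume the strict hypotheses and suppose that $f(x)=f(y)$. Then $\beta$ is constant on $[0,1]$. Thus $y$ is not a strict local minimum point, and (i) gives $\nabla f(y)\neq0$. Moreover,

$$
\nabla f(y)^\top w=\beta'(0)=0,\qquad w^\top\nabla^2f(y)\,w=\beta''(0)=0 .
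$$

Since $w\ne0$, this contradicts (ii) by Lemma 2.2.

*Necessity.* Let $f$ be pseudoconvex, $a\in C$ and $\nabla f(a)^\top p=0$. By (PCX), $f(a+tp)\ge f(a)$ whenever $a+tp\in C$. If $\nabla f(a)=0$, this applies to every $p$ and gives (i). In any case, $t\mapsto f(a+tp)$ has a local minimum at $0$, so $p^\top\nabla^2f(a)p\ge0$. Lemma 2.2 then gives (ii) for every admissible basis. ■

**Remark 4.2.** If $\nabla f$ has no zero in $C$, then (i) is void and (T) alone gives pseudoconvexity, hence convexity of the lower level sets. This recovers the sufficiency part of the criterion in [1, 9]. The extensions to maps with nonsymmetric Jacobian [3] and to less smooth functions [4, 6] are not treated here.
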